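# How Far the Elliptically Optimal Interval Can Be Shortened: Sharp Asymptotic Bounds for Difference-Only Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptically optimal (EO) interval for the difference of two binomial proportions uses the data only through the observed difference. We compare it with all confidence sets that share this property and have guaranteed coverage. For all sample sizes $n_1\ge n_2=n$ we determine their least mean length, which is of order $n^{-1/2}$, to within $O(n^{-2/3})$. In mean length, the EO interval is asymptotically optimal if and only if $\gcd(n_1,n_2)\to\infty$. If coverage must survive an arbitrary reporting error of size at most $\delta\le1/n$, the criterion becomes an explicit function of two consecutive remainders in Euclid's algorithm. The EO interval is then asymptotically optimal in every design once $\delta\ge1/(2n_1)$, and the constant $1/2$ is sharp. No interval in the class with monotone endpoints improves on its mean length asymptotically. For rare events, exact reports and sample sizes that are not coprime, we identify three regimes for the optimal length, with sharp constants in two of them.

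## 1 Introduction

A comparison of two binomial samples is often summarised by the two sample sizes and the observed difference of proportions. An interval computed from this summary faces an obvious difficulty. The variance of the difference depends on the level of the two proportions, and the summary appears to say nothing about that level.

The cautious response is to use the largest variance compatible with the hypothesised difference. To our knowledge this device goes back to Peskun (1993). Mohammed (2026) derives it by projecting an elliptical extension of the score region of Wilson (1927), solves it in closed form, and calls the result the *elliptically optimal* (EO) interval. That paper proves that the interval is shortest among those containing the projection, and it claims no wider optimality. It also shows that the over-coverage persists in large samples, and attributes this to ignoring the individual proportions. Whether the same information could support a shorter interval is left open.

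Several other intervals use the difference alone. The tail method of Santner and Snell (1980) maximises exact tail probabilities over the nuisance parameter, whereas Zieliński (2020) averages over it. The nearest optimality results concern one-sided limits that respect a prescribed ordering of the outcomes (Buehler, 1957; Lloyd and Kabaila, 2003). For equal sample sizes the problem reduces to one about a single count, where the comparison of Hoeffding (1956) applies; see Mattner and Tasto (2015). Peer and Azriel (2023) minimise mean length numerically for small samples, using both counts. Decrouez and Hall (2013) show that the arithmetic of $n_1/n_2$ affects the lattice correction to the normal approximation. We know of no lower bound for general difference-only sets in general designs.

We prove such a bound and attain it. The variance should be maximised only over those *outcomes* that could have produced the reported difference. These outcomes need not fill the line over which the EO interval maximises, so arithmetic enters the leading term of the length. With sample sizes $(n,n)$ the EO interval cannot be improved to first order. With sizes $(n+1,n)$ the difference essentially determines both counts, and the Wald length is attainable. Our results cover the designs between these extremes and show how rounding removes the advantage.

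Two qualifications apply throughout. Coverage is exact, but optimality is asymptotic. Also, length is averaged over regions of the sample space, so the bounds do not concern individual outcomes.

Section 2 defines the class of competitors, and Section 3 identifies its shortest member. Section 4 characterises the designs in which the EO interval is optimal. Section 5 treats rare events. Section 6 discusses the size of the possible savings, and Section 7 concludes. Proofs are collected in Appendix A.

## 2 Difference rules and their length

### 2.1 The elliptically optimal interval

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The letter $K$ denotes a constant that depends only on $\alpha$ and may change between occurrences.

Label the independent samples so that $n_1\ge n_2=n$, and put $g=\gcd(n_1,n_2)$. The parameter is $\mathbf p=(p_1,p_2)$. The outcome $X=(\hat p_1,\hat p_2)$ lies in
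$$\mathcal X=\Lambda\cap[0,1]^2,\qquad \Lambda=n_1^{-1}\mathbb Z\times n_2^{-1}\mathbb Z,$$
a set of $M=(n_1+1)(n_2+1)$ points. Write
$$D(x)=x_1-x_2,\qquad V(x)=\sigma(x)^2=\frac{x_1(1-x_1)}{n_1}+\frac{x_2(1-x_2)}{n_2},$$
and set $p=D(\mathbf p)$ and $\hat p=D(X)$. On the unit square, $V\le1/(2n)$ and
$$|V(x)-V(x')|\le\frac{|x_1-x_1'|+|x_2-x_2'|}{n}.\tag{1}$$

Let $V^*(d)$ be the maximum of $V(x)$ over $x\in[0,1]^2$ with $D(x)=d$. By Lemma 2 of Mohammed (2026),
$$\mathrm{EO}(d)=\{p\in[-1,1]:(d-p)^2\le z^2V^*(p)\},$$
where
$$V^*(d)=\begin{cases}\dfrac{n_1+n_2}{4n_1n_2}-\dfrac{d^2}{n_1+n_2},&|d|\le\dfrac{n_1+n_2}{2n_1},\\[2ex] |d|(1-|d|)/n,&\text{otherwise.}\end{cases}$$
In particular, $V^*$ has Lipschitz constant at most $1/n$. With $m(x)=(n_2x_1+n_1x_2)/(n_1+n_2)$, Theorem 2 of the same paper gives the identity
$$V^*(D(x))-V(x)=\Big(\frac1{n_1}+\frac1{n_2}\Big)\Big(m(x)-\frac12\Big)^2\qquad\text{when }|D(x)|\le\tfrac12.\tag{2}$$

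An endpoint $d\pm h$ of $\mathrm{EO}(d)$ satisfies $h^2=z^2V^*(d\pm h)$. Hence $|h^2-z^2V^*(d)|\le z^2h/n$, and so
$$\big|h-z\sqrt{V^*(d)}\big|\le z^2/n.\tag{3}$$

### 2.2 The competitors

**Definition 1.** A map $I$ from $\mathcal X$ to the Borel subsets of $\mathbb R$ is *valid* if $\mathbb P_{\mathbf p}(p\in I(X))\ge1-\alpha$ for every $\mathbf p\in[0,1]^2$. A *difference rule with tolerance* $\delta\ge0$ is a map $C$ from $\mathbb R$ to the Borel subsets of $\mathbb R$ such that $x\mapsto C(\rho(x))$ is valid for every $\rho:\mathcal X\to\mathbb R$ with $|\rho-D|\le\delta$.

Tolerance zero gives all valid confidence sets that depend only on $\hat p$, the sample sizes and $\alpha$. They need not be intervals, monotone or equal-tailed. A positive tolerance describes a reader who does not know whether the difference was rounded, truncated, or computed from two rounded percentages.

For $R\subseteq[0,1]^2$ we measure length by
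$$\mathcal L_R(C)=\frac1M\sum_{x\in R\cap\mathcal X}|C(D(x))|,$$
where $|\cdot|$ is Lebesgue measure. The *mean length* $\mathcal L=\mathcal L_{[0,1]^2}$ is the criterion of Crow (1956) and of Peer and Azriel (2023). A uniform prior on $\mathbf p$ makes all outcomes equally likely, so $\mathcal L$ is also the expected length integrated over the parameter space. By (3), $\mathcal L(\mathrm{EO})\asymp n^{-1/2}$.

## 3 The shortest difference rule

### 3.1 Two bounds for the full data

We need two facts about procedures that may use both counts. Both hold for every allocation and up to the boundary of the square.

**Lemma 1.** *There is $b=b(\alpha)$ such that $x\mapsto D(x)\pm(z\sigma(x)+b/n)$ is valid for all sample sizes.*

*Proof.* See Appendix A.ii.

**Lemma 2.** *Let $I$ be valid. Let $Q\subseteq[0,1]^2$ be convex and contained in an axis-parallel square of side $w\in[1/n,1]$, and put $\bar V=\sup_QV$. Then*
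$$\frac1M\sum_{x\in Q\cap\mathcal X}\big(|I(x)|-2z\sigma(x)\big)\ge-Kw\Big(\bar V+\frac wn\Big).$$

*Proof.* See Appendix A.iii.

Lemma 2 is a Bayesian length bound in the tradition of Pratt (1961). Its useful feature is that it applies to small regions, which we shall translate along the lattice.

### 3.2 The main theorem

Define
$$W_\delta(d)=\max\{V(x):x\in\mathcal X,\ |D(x)-d|\le\delta\},$$
with an empty maximum equal to zero, and let
$$C^\circ(d)=d\pm\Big(z\sqrt{W_\delta(d)}+\delta+\frac bn\Big).$$

**Theorem 1.** *For all sample sizes, all $\delta\in[0,1/n]$ and every convex $R\subseteq[0,1]^2$, the following hold.*

*(a) $C^\circ$ is a difference rule with tolerance $\delta$.*

*(b) Every difference rule $C$ with tolerance $\delta$ satisfies*
$$\mathcal L_R(C)\ge\mathcal L_R(C^\circ)-Kn^{-2/3}.$$

*(c) If $\delta=0$, the remainder in (b) may be replaced by $Kg/n$.*

*Proof.* See Appendix A.iv.

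Thus a single rule is first-order optimal on all fixed convex regions of positive area. A competitor cannot gain on one such region even by sacrificing the rest of the sample space.

The lower bound rests on the set of lattice shifts
$$Y=\{y\in\Lambda:|D(y)|\le\delta\}.$$
Shifting a block of outcomes by $y\in Y$ produces outcomes that could have generated the same reports. The rule must therefore be long enough for whichever translate of the block has the largest variance.

Since $W_\delta(d)\le V^*(d)+\delta/n$ on $[-1,1]$, inequality (3) shows that the EO interval contains $C^\circ$ once it is widened by $K/n$. This correction places it in our class without changing its first-order length.

## 4 When the elliptically optimal interval is optimal

Consider a sequence of triples $(n_1,n_2,\delta)$ with $n\to\infty$ and $0\le\delta\le1/n$. We call the EO interval *asymptotically optimal* if
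$$\inf_C\mathcal L(C)\big/\mathcal L(\mathrm{EO})\to1,$$
where the infimum runs over the difference rules with tolerance $\delta$.

Put $\Delta=\lfloor n_1n_2\delta\rfloor$. Run Euclid's algorithm, with $r_{-1}=n_1$, $r_0=n_2$ and $r_{j+1}=r_{j-1}\bmod r_j$, as far as the last positive remainder $g$. Define
$$\Gamma=\begin{cases}1/g,&2\Delta<g,\\[1ex]\dfrac1{r_j}\Big(1-\dfrac{2\Delta}{r_{j-1}}\Big),&g\le r_j\le2\Delta<r_{j-1},\ j\ge1,\\[2ex]0,&2\Delta\ge n_2.\end{cases}$$

**Theorem 2.** *The EO interval is asymptotically optimal if and only if $\Gamma\to0$.*

*Proof.* See Appendix A.v.

Finite precision, in other words, stops Euclid's algorithm early. The first remainder not exceeding $2\Delta$ takes over the role of the greatest common divisor.

**Corollary 1.**

*(a) With $\delta=0$, the EO interval is asymptotically optimal if and only if $g\to\infty$.*

*(b) With $1/(2n_1)\le\delta\le1/n$, it is asymptotically optimal for every sequence of designs. For each fixed $\kappa\in[0,1/2)$, it fails to be so when $n_1=n+1$ and $\delta=\kappa/n_1$.*

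*(c) Draw the design uniformly from $N<n_2\le n_1\le2N$, and let $\delta=\delta_N\le1/(2N)$. If $N^2\delta\to\infty$, then $\Gamma\to0$ in probability. If $N^2\delta$ is bounded, then $1/\Gamma$ is bounded in probability as $N\to\infty$.*

**Corollary 2.** *Let $C(d)=[L(d),U(d)]$ be a difference rule with tolerance zero, and let $T$ be the sum of the total variations of $L$ and $U$. For every design and every convex $R\subseteq[0,1]^2$,*
$$\mathcal L_R(C)\ge\mathcal L_R(\mathrm{EO})-Kn^{-2/3}-T/n_1.$$

*Proof.* See Appendix A.vi for both corollaries.

Monotone endpoints in $[-1,1]$ have $T\le4$. To save a fixed proportion of the mean length of the EO interval, the endpoints must have total variation of order at least $n_1/\sqrt n$.

## 5 Rare events

The EO interval over-covers most when both proportions are extreme in the same direction. A small corner of the sample space can be hidden by the remainder in Theorem 1, so it needs a separate analysis.

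Let $\lambda$ be the infimum, over difference rules with tolerance zero, of the arithmetic mean of $|C(D(x))|$ over the outcomes in $[0,\varepsilon]^2$. Let $\lambda_{\rm Wald}$ and $\lambda_{\rm EO}$ be the corresponding means of $2z\sigma(x)$ and $|\mathrm{EO}(D(x))|$.

**Theorem 3.** *Suppose that $g\ge2$, $\varepsilon\to0$ and $n\varepsilon\to\infty$.*

*(a) If $gn\varepsilon^2\to0$, then $\lambda\sim\lambda_{\rm Wald}\asymp\sqrt{\varepsilon/n}$.*

*(b) If $gn\varepsilon^2\to\infty$ and $n\varepsilon^2$ is bounded, then $\lambda\asymp\varepsilon$.*

*(c) If $n\varepsilon^2\to\infty$, then $\lambda\sim\sqrt{1-\omega/g^2}\;\lambda_{\rm EO}\asymp n^{-1/2}$, where $\omega=0$ for even $g$ and $\omega=1$ for odd $g$.*

*Proof.* See Appendix A.vii.

In regime (c), two even sample sizes already rule out any first-order improvement. In regime (a), and in regime (b) when $n\varepsilon^2\to0$, both the EO interval and $C^\circ$ are too long by an unbounded factor. A parameter with large variance rarely produces so small a difference, and the rule can afford to miss it on those occasions.

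When $g=o(n)$, the first two rates do not join up. At $\varepsilon=(gn)^{-1/2}$ they differ by the factor $(n/g)^{1/4}$.

## 6 Comparison and Discussion

### 6.1 The size of the saving

For exact reports and fixed $g$, the ratio of the length of $C^\circ$ to that of the EO interval, at outcomes approaching $(q,q)$, tends to
$$\sqrt{1-4\,\mathrm{dist}\big(q-\tfrac12,\ g^{-1}\mathbb Z\big)^2}.$$
Table 1 shows how quickly the saving disappears as $g$ grows.

**Table 1.** Limiting ratio of the optimal length to the EO length.

| | $g=1$ | $g=2$ | $g=3$ | $g=4$ | $g=5$ |
|---|---|---|---|---|---|
| $q=0.10$ | 0.600 | 0.980 | 0.991 | 0.980 | 1 |
| $q=0.25$ | 0.866 | 0.866 | 0.986 | 1 | 0.995 |
| infimum over $q$ | 0 | 0.866 | 0.943 | 0.968 | 0.980 |

For coprime sizes, $W_0(D(x))=V(x)$. If also $n_1/n_2\to1$, the ratio of mean lengths tends to
$$\frac{\iint_{[0,1]^2}\sqrt{x_1(1-x_1)+x_2(1-x_2)}\,dx}{\int_{-1}^1(1-|t|)\sqrt{(1-t^2)/2}\,dt}=\frac{\pi(5-2\sqrt2)}{\sqrt2\,(3\pi-4)}\approx0.889.$$

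Rounding can remove most of this saving. The medical example of Zieliński (2020) has the coprime sizes $(743,329)$, with remainders $85,74,11,8,3,2,1$. Its difference is reported to four decimals, which gives $\Delta=12$, $r_j=11$ and $\Gamma\approx0.06$. Six decimals are needed to reach $\Gamma=1$.

### 6.2 Scope and practical guidance

The constant $b$ produced by our proof is far too large for routine use. Any valid two-sample interval can replace that of Lemma 1, because the union of its values over the compatible outcomes is again a difference rule. For $\delta>0$ our lower bound assumes that the reporting mechanism is unknown. Theorem 3 determines neither the constant in (b) nor the behaviour when $gn\varepsilon^2\asymp1$.

Within these limits, the results support the EO interval when only the difference is available, the samples are large and the events are not very rare. Its mean length cannot be improved to first order under a fixed allocation ratio, under a reporting error of half an observation, or by any monotone rule. When both counts are available, Lemma 1 shows that guaranteed coverage does not require the extra length.

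## 7 Conclusions

The variance that a difference-only procedure must accommodate is the maximum over the outcomes compatible with the report. It agrees asymptotically with the variance used by the EO interval precisely when $\Gamma\to0$. In those designs the excess mean length of the EO interval is forced by the reduction of the data, and in the others part of it can be recovered.

Natural next questions are the constant in Theorem 3(b), the optimal rule for a known rounding mechanism, and the corresponding bounds for contrasts of more than two proportions.

## Appendix A Proofs

Sums over a subset of the square run over its outcomes.

### A.i Two elementary estimates

We use the Berry–Esseen theorem with constant $1$ (Shevtsova, 2010, gives $0.56$). If independent centred summands are bounded by $\beta$ and their sum has standard deviation $s$, then the distribution function of the sum differs from $\Phi(\cdot/s)$ by at most $\beta/s$. With $\sigma=\sigma(\mathbf p)>0$ and $t\ge0$, this gives
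$$\mathbb P_{\mathbf p}(|\hat p|\le t)\le2(t+1/n)/\sigma.\tag{4}$$

Put $Z_i=\hat p_i-p_i$. By (1), $|\sigma(X)-\sigma|\le(|Z_1|+|Z_2|)/(n\sigma)$. Since $\mathbb E(Z_1^2+Z_2^2)=\sigma^2$,
$$\mathbb E_{\mathbf p}(\sigma(X)-\sigma)^2\le2/n^2.\tag{5}$$
This also holds when $\sigma=0$, since then $X=\mathbf p$.

### A.ii Proof of Lemma 1

Assume $\sigma>0$ and put $\eta=1/(n\sigma)$. If $b\eta\ge\alpha^{-1/2}$, Chebyshev's inequality gives $\mathbb P(|\hat p-p|>b/n)\le\alpha$. Suppose therefore that $b\eta<\alpha^{-1/2}$, and take $b\ge z\alpha^{-1/2}$, so that $z\eta\le1$.

Expanding $V(X)$ gives $\sigma(X)=\sigma+H-T$, where
$$H=\frac1{2\sigma}\sum_i\frac{(1-2p_i)Z_i}{n_i},\qquad T=\frac1{2\sigma}\Big[\sum_i\frac{Z_i^2}{n_i}+(\sigma(X)-\sigma)^2\Big]\ge0.$$
By (5), $\mathbb ET\le2\eta/n$, and hence $\mathbb P(T>1/n)\le2\eta$. If $T\le1/n$ and the interval misses $p$, then one of the two variables
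$$G_\pm=\pm(Z_1-Z_2)-zH$$
exceeds $\sigma(z+(b-z)\eta)$.

Each $G_\pm$ has the form $c_1Z_1+c_2Z_2$ with $\big||c_i|-1\big|\le z\eta/2$. Its standard deviation thus lies in $[\sigma/2,\ \sigma(1+z\eta/2)]$, and its Berry–Esseen error is at most $3\eta$. For $b\ge4z+2z^2$ we have
$$z+(b-z)\eta\ge(z+b\eta/2)(1+z\eta/2).$$
The probability of a miss is therefore at most
$$2\big(1-\Phi(z+b\eta/2)\big)+8\eta\le\alpha-b\eta\,\varphi(z+\alpha^{-1/2})+8\eta.$$
This is at most $\alpha$ once $b\ge8/\varphi(z+\alpha^{-1/2})$. ∎

### A.iii Proof of Lemma 2

Give $\mathbf p$ the uniform distribution. Then $X$ is uniform on $\mathcal X$. Given $X=x$, the $p_i$ are independent with laws $\mathrm{Beta}(n_ix_i+1,\ n_i(1-x_i)+1)$.

*The posterior law.* Put $k_i=n_i\min(x_i,1-x_i)$ and suppose $k_i\ge1$. Let $f_i$ be the posterior density of $(p_i-x_i)/\sqrt{x_i(1-x_i)/n_i}$. Stirling's formula gives $f_i(0)=\varphi(0)e^{O(1/k_i)}$. Taylor's formula gives
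$$\log\frac{f_i(u)}{f_i(0)}=-\frac{u^2}2+O\Big(\frac{|u|^3}{\sqrt{k_i}}\Big)\qquad\text{for }|u|\le\frac{\sqrt{k_i}}2.$$
Hence $\int(\varphi-f_i)_+\le K/\sqrt{k_i}$. It follows that the posterior law of $p$ is within total variation distance
$$\tau(x)=K\sum_i(1+k_i)^{-1/2}$$
of $N(D(x),V(x))$. The bound is trivial if some $k_i=0$.

The coordinate $x_i$ takes at most $2wn_i$ values in $Q$, and the sum of $(1+k_i)^{-1/2}$ over these values is at most $K\sqrt{wn_i}$. Therefore
$$\frac1M\sum_{x\in Q}\tau(x)\le Kw\sqrt{w/n}.\tag{6}$$

*A tangent-line bound.* Let $\pi(x)$ be the posterior probability of $I(x)$. A centred interval has the largest normal probability among sets of a given measure, and $\Phi$ is concave on $[0,\infty)$. Thus, for $\sigma(x)>0$,
$$\pi(x)\le1-\alpha+2\varphi(z)\Big(\frac{|I(x)|}{2\sigma(x)}-z\Big)+\tau(x).$$
Equivalently,
$$\varphi(z)\big(|I(x)|-2z\sigma(x)\big)\ge\sigma(x)\big(\pi(x)-(1-\alpha)\big)-\sigma(x)\tau(x),\tag{7}$$
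and this form also holds when $\sigma(x)=0$.

*Use of validity.* Put $f=\sigma\mathbf 1_Q$ and $\xi=\mathbf 1\{p\in I(X)\}-(1-\alpha)$. Validity gives $\mathbb E[f(\mathbf p)\xi]\ge0$. Using (5),
$$\begin{aligned}\frac1M\sum_{x\in Q}\sigma(x)\big(\pi(x)-(1-\alpha)\big)&=\mathbb E[f(X)\xi]\ge-\mathbb E|f(X)-f(\mathbf p)|\\&\ge-\frac{\sqrt2\,w^2}{n}-\sqrt{\bar V}\;\mathbb E|\mathbf 1_Q(X)-\mathbf 1_Q(\mathbf p)|.\end{aligned}\tag{8}$$

The perimeter of $Q$ is at most $4w$, so the points of $Q$ within distance $t$ of its boundary have area at most $4wt$. Since $\mathbb E_{\mathbf p}\|X-\mathbf p\|^2=V(\mathbf p)$, Chebyshev's inequality yields
$$\mathbb P(\mathbf p\in Q,\ X\notin Q)\le\int_Q\min\Big(1,\frac{\bar V}{\mathrm{dist}(\mathbf p,\partial Q)^2}\Big)d\mathbf p\le8w\sqrt{\bar V}.$$
The lattice cells attached to the outcomes in $Q$ lie within distance $\sqrt2/n$ of $Q$. Hence $\mathbb P(X\in Q)\le\mathbb P(\mathbf p\in Q)+Kw/n$. Together these give
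$$\mathbb E|\mathbf 1_Q(X)-\mathbf 1_Q(\mathbf p)|\le16w\sqrt{\bar V}+Kw/n.$$

Sum (7) over $Q$ and insert (6) and (8). The total error is at most
$$Kw\Big(\frac wn+\bar V+\frac{\sqrt{\bar V}}n+\sqrt{\frac{\bar Vw}n}\Big).$$
Since $1/n\le\sqrt{w/n}$, this is at most $Kw(\bar V+w/n)$. ∎

### A.iv Proof of Theorem 1

*Part (a).* If $|d-D(x)|\le\delta$, then $W_\delta(d)\ge V(x)$. Thus $C^\circ(d)$ contains the interval of Lemma 1 at $x$.

*Part (b): reduction to a valid map.* Define
$$I(x)=\bigcap\{C(D(x')):x'\in\mathcal X,\ |D(x')-D(x)|\le\delta\}.$$
Fix $\mathbf p$. Where $p\notin I(x)$, choose $\rho(x)=D(x')$ for a member of this intersection that excludes $p$. Elsewhere put $\rho(x)=D(x)$. Then $p\in C(\rho(x))$ exactly when $p\in I(x)$, so $I$ is valid. Moreover,
$$I(x+y)\subseteq C(D(x))\qquad\text{whenever }y\in Y\text{ and }x,\,x+y\in\mathcal X.\tag{9}$$

*Translating tiles.* Put $w=n^{-1/3}$ and tile the plane with half-open squares of side $w$. Only $O(1/w)$ tiles meet the boundary of $R$. They contribute $O(wn^{-1/2})$ to $\mathcal L_R(C^\circ)$ and may be discarded.

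For each tile $Q\subseteq R$, with centre $c$, choose $y_Q$ to maximise $V(c+y)$ among the $y\in Y$ with $Q+y\subseteq[0,1]^2$. The choice $y=0$ is always available. By (9) and Lemma 2 applied to $Q+y_Q$,
$$\frac1M\sum_{x\in Q}|C(D(x))|\ge\frac{2z}M\sum_{x\in Q}\sigma(x+y_Q)-\frac{Kw}n.\tag{10}$$
There are at most $w^{-2}$ such tiles, so these errors total at most $Kn^{-2/3}$.

For an outcome $x\in Q$, put $e(x)=W_\delta(D(x))-V(x+y_Q)\ge0$. We claim that
$$\frac1M\sum_Q\sum_{x\in Q}e(x)\le\frac{Kw}n.\tag{11}$$
Given the claim, the inequality $\sqrt a-\sqrt{a'}\le\sqrt{a-a'}$ for $a\ge a'\ge0$ and Cauchy–Schwarz let us replace $\sigma(x+y_Q)$ by $\sqrt{W_\delta(D(x))}$ in (10). The total cost is at most $K\sqrt{w/n}=Kn^{-2/3}$. The remaining terms in the length of $C^\circ$ are $O(1/n)$, so (b) follows.

*Proof of (11).* The difficulty is that the best shift for $x$ may carry part of its tile outside the square. Let
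$$S=\{y_2:y\in Y\},\qquad\psi(t)=\max\{s\in S:s\le t\}.$$
The set $S\subseteq n^{-1}\mathbb Z$ is symmetric, has period $1$ and contains $\mathbb Z$.

Outcomes outside $[2w,1-2w]^2$ contribute $O(w/n)$ to (11). For any other $x\in Q$, choose $y\in Y$ with $x+y\in\mathcal X$ and $V(x+y)=W_\delta(D(x))$.

Suppose $y_2\ge0$ and put $t=1-\max(x_1,x_2)\ge2w$. Then $y_2\le t+\delta\le t+w$. Choose $y'\in Y$ with $y_2'=\min\{y_2,\psi(t-2w)\}$. Since $0\le y_2'\le t-2w$ and $\delta\le w$, we have $x+y'\in[w,1-w]^2$. Hence $Q+y'\subseteq[0,1]^2$, and (1) gives
$$V(x+y_Q)\ge V(x+y')-2w/n.$$
Also $0\le y_2-y_2'\le h(t)$, where $h(t)=\psi(t+w)-\psi(t-2w)$. A second use of (1) gives
$$e(x)\le(2h(t)+4w)/n.$$
If $y_2<0$, the same bound holds by symmetry with $t=\min(x_1,x_2)$.

In either case $t$ is one of $x_1,x_2,1-x_1,1-x_2$. As $t$ runs through $\{0,1/n_i,\dots,1\}$, the intervals $(t-2w,t+w]$ cover each point at most $3wn_i+1$ times. Therefore
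$$\sum_th(t)\le(3wn_i+1)\big(\psi(2)-\psi(-2)\big)=4(3wn_i+1).$$
The mean of $h$ over each of the four choices is thus $O(w)$, which proves (11).

*Part (c).* Now $Y=\mathbb Za$ with $a=(1/g,1/g)$. Let $F$ consist of those $x\in[0,1]^2$ that satisfy both of the following conditions:

- either $x+a\notin[0,1]^2$ or $V(x+a)\le V(x)$;
- either $x-a\notin[0,1]^2$ or $V(x-a)<V(x)$.

By strict concavity, each coset of $Y$ that meets the square has exactly one point in $F$, and that point maximises $V$ over the coset within the square. The functions $V(x\pm a)-V(x)$ are affine in $x$. Hence $F$ is a disjoint union of a bounded number of convex sets. With $I=C\circ D$,
$$\sum_{x\in R}\Big(|C(D(x))|-2z\sqrt{W_0(D(x))}\Big)=\sum_{|j|\le g}\ \sum_{x\in F\cap(R+ja)}\big(|I(x)|-2z\sigma(x)\big).$$
Applying Lemma 2 with $w=1$ to each of the $O(g)$ convex pieces proves (c). ∎

### A.v Proof of Theorem 2

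Let $\gamma$ be the largest distance between consecutive points of $S$.

*Optimality is equivalent to $\gamma\to0$.* The quantities $nV^*$ and $nW_\delta$ are bounded, and $nW_\delta\le nV^*+1/n$. By Theorem 1 and (3), asymptotic optimality is therefore equivalent to
$$\frac nM\sum_{x\in\mathcal X}\big|V^*(D(x))-W_\delta(D(x))\big|\to0.\tag{12}$$

Given $x\in\mathcal X$, let $x+(t,t)$ attain $V^*(D(x))$. By symmetry assume $t\ge0$. If $\psi(t-\delta)\le0$, take $y=0$. Otherwise take $y\in Y$ with $y_2=\psi(t-\delta)$, which is at least $1/n\ge\delta$. In both cases $y\in[0,t]^2$ and $t-y_i\le\gamma+2\delta$. Thus $x+y\in\mathcal X$, and
$$W_\delta(D(x))\ge V^*(D(x))-(2\gamma+4\delta)/n.\tag{13}$$
Hence $\gamma\to0$ implies (12).

Conversely, suppose that $\gamma$ stays bounded away from zero along a subsequence. By symmetry and periodicity, some gap of length $\gamma$ has its midpoint $t_0$ in $[\gamma/2,1/2]$. Consider the outcomes $x$ in the square
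$$B=\big[\tfrac12-t_0,\ \tfrac12-t_0+\tfrac\gamma4\big]^2.$$
Every $y\in Y$ satisfies $|y_2-t_0|\ge\gamma/2$ and $|m(y)-y_2|\le\delta$. Hence $|m(x+y)-\frac12|\ge\gamma/4-\delta$. For large $n$ we also have $|D(x+y)|\le1/2$, so (2) gives
$$n\big(V^*(D(x))-W_\delta(D(x))\big)\ge(\gamma/4-\delta)^2-\delta.$$
The square $B$ contains a proportion $(\gamma/4)^2-o(1)$ of the outcomes, so (12) fails.

*Comparison of $\gamma$ with $\Gamma$.* We have
$$S=\{k/n:\mathrm{dist}(kn_1,n\mathbb Z)\le\Delta\}.$$
The following calculation is a form of the classical analysis of return times of a rotation (Slater, 1967).

If $2\Delta<g$, then $S=g^{-1}\mathbb Z$ and $\gamma=\Gamma$. If $2\Delta\ge n$, then $\gamma=1/n$ and $\Gamma=0$.

In the remaining case write $r=r_j$ and $r'=r_{j-1}$. The extended Euclidean algorithm supplies coprime positive integers $u=u_j$ and $v$ with $un_1-vn_2=\pm r$. Its coefficients satisfy $u_jr_{j-1}+u_{j-1}r_j=n$ and $0\le u_{j-1}\le u_j$, so
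$$\frac1{r'+r}\le\frac un\le\frac1{r'}.\tag{14}$$
For $y=(k_1/n_1,k_2/n_2)$ we have $uk_1-vk_2=un_1D(y)\pm ry_2$. Thus $y\in Y$ if and only if
$$|uk_1-vk_2\mp ry_2|\le\kappa,\qquad\text{where }\kappa=u\Delta/n<\tfrac12.$$
Consequently $S$ lies in the union of the windows $[(k-\kappa)/r,\ (k+\kappa)/r]$, $k\in\mathbb Z$.

For each $k$, the lattice points with $uk_1-vk_2=\pm k$ have second coordinates forming a progression of step $u/n$. Those that fall in the $k$th window belong to $S$. The window has length $2\kappa/r\ge u/n$, so it contains at least one of them. It follows that
$$\frac{1-2\kappa}r\le\gamma\le\frac{1-2\kappa}r+\frac{2u}n.$$
By (14) and $2\Delta<r'$, this gives $\Gamma\le\gamma\le\Gamma+3/r'$. Finally, $r'-2\Delta\ge1$ implies $\Gamma\ge1/r'^2$. Hence $\Gamma\le\gamma\le4\sqrt\Gamma$.

Combining the three cases, $\gamma\to0$ if and only if $\Gamma\to0$. ∎

### A.vi Proof of Corollaries 1 and 2

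*Corollary 1(a).* Here $\Gamma=1/g$.

*Corollary 1(b).* If $\delta\ge1/(2n_1)$, then every multiple of $1/n$ is within $\delta$ of a multiple of $1/n_1$. Thus $\gamma=1/n$. In the example, $\Delta=\lfloor\kappa n\rfloor$, $r_0=n$ and $r_1=1$, so $\Gamma\to1-2\kappa>0$.

*Corollary 1(c).* Put $\Delta_0=\lfloor N^2\delta\rfloor\le\Delta$, and suppose first that $\Delta_0\to\infty$. Fix $A\ge1$. Once $2\Delta_0\ge A$, the inequality $\Gamma\ge1/A$ can hold only in the middle case of the definition, with $r_j\le A$. By (14), it then forces
$$un_1\equiv\pm r\pmod{n_2}\qquad\text{for some }1\le r\le A\text{ and }1\le u\le N/\Delta_0.$$
For fixed $n_2$, each such congruence has at most $r$ solutions $n_1$ in the permitted range. There are at least $N^2/2$ designs, so $\mathbb P(\Gamma\ge1/A)\le4A^2/\Delta_0\to0$.

If $N^2\delta$ is bounded, so is $\Delta$. For large $N$, either $\Gamma=1/g$ or $\Gamma\ge(2\Delta+1)^{-2}$. The assertion follows from $\mathbb P(g>A)\le8\sum_{k>A}k^{-2}$.

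*Corollary 2.* Put $\delta=1/(2n_1)$ and
$$C^+(d)=\Big[\inf_{|t|\le\delta}L(d+t),\ \sup_{|t|\le\delta}U(d+t)\Big].$$
This is a difference rule with tolerance $\delta$. For fixed $x_2$, the intervals $[D(x)-\delta,D(x)+\delta]$ have disjoint interiors. Hence $\mathcal L_R(C^+)\le\mathcal L_R(C)+T/n_1$. Apply Theorem 1(b) to $C^+$, then (13) with $\gamma=1/n$, and finally (3). ∎

### A.vii Proof of Theorem 3

We may assume $1/n\le\varepsilon\le1/4$. For $u\in g^{-1}\mathbb Z\cap[0,\frac12]$, translation by $(u,u)$ maps the outcomes in $[0,\varepsilon]^2$ bijectively onto those in $Q_u=[u,u+\varepsilon]^2$, and it preserves $D$. There are at least $\varepsilon^2M/4$ of them. Let $\bar\sigma_u$ be the mean of $\sigma$ over the outcomes in $Q_u$. Lemma 2, with $\bar V\le2(u+\varepsilon)/n$, gives
$$\lambda\ge2z\bar\sigma_u-K\Big(\frac u{n\varepsilon}+\frac1n\Big).\tag{15}$$

*Part (a).* Since $\bar\sigma_0\asymp\sqrt{\varepsilon/n}$ and $n\varepsilon\to\infty$, taking $u=0$ proves the lower bound.

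For the upper bound fix $\alpha'\in(0,\alpha)$. The hypotheses give $g\varepsilon\le\varepsilon\sqrt{gn}\to0$ and $g/n\to0$. Eventually $\varepsilon\le1/(2g)$, so $D$ is injective on the outcomes in $Q_0$. If $d=D(x)$ for such an outcome $x$, let $C(d)$ be the interval of Lemma 1 at $x$, with $\alpha'$ in place of $\alpha$. For other $d$, let $C(d)=[-1,1]$.

If $\hat p=D(x)$ with $x\in Q_0\cap\mathcal X$, then $X=x+(j/g,j/g)$ for some $0\le j\le g$. When $j=0$ or $j=g$ we have $\sigma(X)=\sigma(x)$, so $C(\hat p)$ is the interval of Lemma 1 at $X$. For every other $j$, the coordinate $\hat p_2$ lies in $[1/(2g),\,1-1/(2g)]$. A miss therefore has probability at most $\alpha'+\mathbb P_{\mathbf p}(E)$, where
$$E=\big\{|\hat p|\le\varepsilon,\ \sigma(X)\ge\tfrac12(gn)^{-1/2}\big\}.$$

If $\sigma(\mathbf p)\le\frac14(gn)^{-1/2}$, then (5) gives $\mathbb P_{\mathbf p}(E)\le32g/n$. Otherwise (4) gives $\mathbb P_{\mathbf p}(E)\le16\varepsilon\sqrt{gn}$. Both bounds tend to zero, so $C$ is eventually a difference rule at level $1-\alpha$. Its mean length on $Q_0$ is $2\Phi^{-1}(1-\alpha'/2)\bar\sigma_0+O(1/n)$. Letting $\alpha'\uparrow\alpha$ proves (a).

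*Part (b).* Fix $\eta>0$ so small that $\eta n\varepsilon^2\le1/2$. Since $gn\varepsilon^2\to\infty$, there is eventually a multiple $u$ of $1/g$ in $[\eta n\varepsilon^2/2,\ \eta n\varepsilon^2]$. On $Q_u$ we have $\sigma\ge\sqrt{u/(4n)}$. Thus (15) gives
$$\lambda\ge\big(z\sqrt{\eta/2}-K\eta\big)\varepsilon-K/n.$$
For small $\eta$ this is at least a positive multiple of $\varepsilon$.

The upper bound adapts the one-observation interval for a normal mean (Abbott and Rosenblatt, 1963; Portnoy, 2019). With $A=4/\alpha^{3/2}$, put
$$C(d)=\{p:|p|\le A(|d|+1/n)\}.$$
A miss means that $|\hat p|+1/n<|p|/A$, which implies $p\ne0$ and $|\hat p-p|\ge|p|/2$. If $\sigma(\mathbf p)\le\sqrt\alpha\,|p|/2$, Chebyshev's inequality bounds its probability by $\alpha$. Otherwise (4) bounds it by $2|p|/(A\sigma(\mathbf p))\le\alpha$. So $C$ is a difference rule, and its length on $Q_0$ is at most $4A\varepsilon$.

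*Part (c).* Take $u=\lfloor g/2\rfloor/g$, so that $4u(1-u)=1-\omega/g^2\ge8/9$. Put $s=\sqrt{1/n_1+1/n_2}$. By (1), $\bar\sigma_u\sim s\sqrt{u(1-u)}$. The error in (15) is $O(1/(n\varepsilon))=o(s)$. Hence
$$\lambda\ge(1-o(1))\,zs\sqrt{1-\omega/g^2}.$$

Conversely, $t(1-t)\le u(1-u)$ for every $t\in g^{-1}\mathbb Z$. Thus $W_0(D(x))\le s^2\big(u(1-u)+O(\varepsilon)\big)$ for all outcomes $x\in Q_0$, and $C^\circ$ attains the lower bound asymptotically. By (3), $\lambda_{\rm EO}\sim zs$, which completes the proof. ∎
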